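\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{indentfirst}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\mc}{\operatorname{mc}}

\title{NP-Hardness of Tensor Network Contraction Ordering\\ by Adding One Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of ordering the pairwise contractions of a tensor network so that the most expensive step is as cheap as possible (CMS). Xu, Zhang, Liang, Deng, Xie and Li proved that CMS is NP-hard, even for networks without free indices (CMS-0). In this work we give a simpler proof. We take a weighted graph with three terminals and add a heavy triangle on the terminals. The optimal time power of the resulting network is exactly the weight of the triangle plus the weight of a minimum three-terminal cut, and each of the two inequalities takes a few lines. We also include a short proof that the three-terminal cut problem is NP-hard, so the only result we assume is the NP-hardness of Max-Cut. All weights are polynomially bounded integers, and hence CMS-0 and CMS are strongly NP-hard.
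\end{abstract}

\section{Introduction}

Tensor networks are a standard tool in many-body physics \cite{orus} and in the simulation of quantum circuits \cite{markov}. A network is evaluated by merging two tensors at a time, and the cost depends heavily on the order of the merges. One may look for an order that minimizes the total number of multiplications (OMS), or for one that minimizes the number of multiplications in the most expensive step (CMS).

Both tasks are hard. The work in \cite{lam} showed this for OMS. The work in \cite{xu} showed it for CMS, already in the case without free indices (CMS-0), and this is the theorem we prove again. The argument of \cite{xu} first develops rules for rearranging a contraction sequence. It then uses an exchange argument to describe the optimal sequences of a uniformly weighted complete graph. Finally, it perturbs the weights of that graph to encode an equal-size version of Partition, and checks that the description survives the perturbation. Since it starts from Partition, it gives NP-hardness only in the weak sense.

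The theorem can also be reached through graph width parameters. The optimum of CMS-0 is a weighted form of vertex congestion \cite{ogorman}, and the vertex congestion of a graph is one more than the treewidth of its line graph \cite{harvey}. The work in \cite{cubic} proved, through a chain of reductions, that treewidth is NP-complete on cubic line graphs. Recently, the work in \cite{bonnet2} derived from the inapproximability of Uniform Sparsest Cut that treewidth and carving-width are NP-hard to approximate within any constant factor on cubic graphs. These routes give restrictions on the degree, or gaps, that we do not obtain, but they are much longer. This leaves a natural question: is there a direct reason for the hardness of CMS?

In this work, we give such a reason. A contraction step splits the network into three parts, namely its two operands and the rest, and it pays for the edges between the parts. If we mark three tensors, then the first step that joins two of them pays for a cut separating all three. A heavy triangle on the marked tensors allows this step to dominate all others. Therefore, finding an optimal sequence requires finding a minimum three-terminal cut. The proof never rearranges a sequence, never counts the vertices in a group, and uses no result of \cite{xu}.

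Two ingredients have earlier sources. Firstly, the hardness of the three-terminal cut problem is due to Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis \cite{dahlhaus}. We prove it in full to keep the paper self-contained, using their gadget with different weights. Secondly, the closest idea that we know is in Bonnet's reduction from 3-SAT to treewidth \cite{bonnet1}. There, three cliques determine a central bag in a tree decomposition, and this bag must be a vertex cover of a tripartite graph. Our three terminals play the role of those cliques. The description of a step by three parts is also known \cite{ogorman,xu}. Our contribution is the triangle reduction of Theorem 1, which we have not seen elsewhere.

\section{Definitions and Terminologies}

We use the model of \cite{xu}, in which a weight is the logarithm of a dimension.

\textbf{Tensor Network}: a graph $G$ on a vertex set $V$, with nonnegative weights on its vertices and edges. Vertices stand for tensors, edge weights for shared indices, and vertex weights for free indices. A missing edge has weight $0$. For disjoint $X,Y\subseteq V$, we write $w(X,Y)$ for the total weight of the edges between $X$ and $Y$. We write $WD(X)$ for $w(X,V\setminus X)$ plus the total weight of the vertices in $X$. All networks that we construct have integer weights.

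\textbf{Contraction Sequence}: initially, every vertex forms its own \emph{group}. A \emph{step} replaces any two groups $X,Y$ by the group $X\cup Y$. A contraction sequence is a list of $|V|-1$ steps, after which $V$ is the only group.

\textbf{Time Power ($P_T$)}: the time power of a step is
$$P_T(X,Y)=WD(X)+WD(Y)-w(X,Y),$$
which is the logarithm of its number of multiplications. The time power of a sequence is the largest time power of its steps. We denote its minimum over all sequences by $P_T^*(G)$.

\textbf{CMS}: given $G$, find a sequence of time power $P_T^*(G)$.

\textbf{CMS-0}: the special case of CMS in which all vertex weights are $0$.

\textbf{Cut}: for a partition of $V$ into three possibly empty parts, let
$$\cut_G(X,Y,Z)=w(X,Y)+w(X,Z)+w(Y,Z).$$
If all vertex weights are $0$, then $WD(X)=w(X,Y)+w(X,Z)$ and $WD(Y)=w(X,Y)+w(Y,Z)$. Hence in CMS-0 we have
\begin{equation}\label{step}
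P_T(X,Y)=\cut_G(X,Y,Z),\qquad\text{where } Z=V\setminus(X\cup Y).
\end{equation}

\textbf{Three-Terminal Cut}: let $H$ be a graph with nonnegative edge weights and three distinct vertices $t_1,t_2,t_3$, called \emph{terminals}. We denote by $\tau(H)$ the minimum of $\cut_H(A_1,A_2,A_3)$ over all partitions of its vertices with $t_i\in A_i$ for $i=1,2,3$.

\section{Proof of NP-Hardness}

This section has three steps. Theorem 1 determines the optimal time power of a network with a heavy triangle. Theorem 2 expresses a maximum cut as a minimum three-terminal cut. Theorem 3 combines the two. The proofs are in the appendix.

\medskip
\textbf{Theorem 1}: Let $H$ be a graph with three terminals and nonnegative edge weights of total $M$. Let $G$ be the CMS-0 network obtained from $H$ by adding $M$ to the weight of each of $t_1t_2$, $t_2t_3$ and $t_3t_1$. Then
$$P_T^*(G)=3M+\tau(H).$$

Intuitively, every sequence has a step that pays for all three sides of the triangle. A step that misses one side saves $M$, which is as much as the whole of $H$ can cost. It remains to see that $\tau(H)$ is hard to compute, and for this we start from the following problem.

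\medskip
\textbf{Definition (Max-Cut)}: For a simple unweighted graph $F$, let $\mc(F)$ be the largest number of edges between the two sides of a bipartition of its vertices. Given $F$ and an integer $k$, decide whether $\mc(F)\geq k$. This problem is NP-complete \cite{gjs}.

\medskip
\textbf{Theorem 2} (after \cite{dahlhaus}): From a simple graph $F$ one can construct in polynomial time an integer $C$ and a graph $H$ with three terminals and polynomially bounded nonnegative integer edge weights, such that $\tau(H)=C-\mc(F)$.

\medskip
These two identities give the main theorem.

\medskip
\textbf{Theorem 3}: CMS-0, and therefore CMS, is NP-hard. This holds even when all weights are integers bounded by a polynomial in the number of vertices, and it holds both for finding an optimal sequence and for deciding whether $P_T^*(G)$ is at most a given integer.

\medskip
The bound on the weights has a concrete meaning. An edge of weight $a$ can be realized by an index of dimension $2^a$, which has only polynomially many binary digits. So the problem remains NP-hard when the input lists the dimensions in binary instead of their logarithms.

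The hard instances of \cite{xu} are complete graphs, and we can meet this restriction as well.

\medskip
\textbf{Corollary 1}: Theorem 3 also holds for complete graphs with positive edge weights. In particular, it remains true if a step may only contract two groups that share an index.

\section{Conclusion and Open Problems}

We have shown that adding one triangle turns the three-terminal cut problem into CMS-0, with the optimum shifted by a known amount. This gives the NP-hardness theorem of \cite{xu}, in the strong sense, from the NP-hardness of Max-Cut alone. The separate results of \cite{xu} that compare CMS with OMS are not treated here.

The method has two limits. Firstly, the triangle accounts for most of the optimal time power, so the reduction cannot produce large gaps such as those in \cite{bonnet2}. Secondly, a minimum three-terminal cut in a planar graph can be found in polynomial time \cite{dahlhaus}, so the reduction gives no hardness for planar networks. The planar case is listed as open in \cite{li}, and it would need a different idea.

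\section*{Appendix}

\textbf{I Proof of Theorem 1}:

\textit{Proof}: In any sequence, consider the first step that creates a group with more than one terminal. Its operands $X$ and $Y$ contain one terminal each, so the third terminal lies in $Z=V\setminus(X\cup Y)$. By (\ref{step}), this step has time power $3M+\cut_H(X,Y,Z)\geq 3M+\tau(H)$.

Conversely, let $(A_1,A_2,A_3)$ attain $\tau(H)$. Contract each $A_i$ into one group in any order, then contract $A_1$ with $A_2$, and finally contract the result with $A_3$. By (\ref{step}), the step joining $A_1$ and $A_2$ has time power $3M+\tau(H)$. In every other step, two terminals lie in the same part of $(X,Y,Z)$: this part is $Z$ for a step inside some $A_i$, and it is $A_1\cup A_2$ for the final step. Such a step cuts at most two sides of the triangle, and it cuts weight at most $M$ in $H$. So its time power is at most $2M+M=3M$. $\blacksquare$

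\bigskip
\textbf{II Proof of Theorem 2}:

\textit{Proof}: We view a partition $(A_1,A_2,A_3)$ as a coloring with colors $1,2,3$ in which $t_i$ has color $i$. An edge is cut when its ends have different colors.

Let $F$ have $m$ edges. To build $H$, take the vertices of $F$ and three new terminals. For each edge $uv$ of $F$, add four new vertices $p,q,p',q'$ and a hexagon of edges of weight $1$, in the cyclic order below. Give every non-terminal vertex a list of two colors, as shown, with the list $\{1,2\}$ for all vertices of $F$.
$$
\begin{array}{c|cccccc}
\text{vertex} & u & p & q & v & p' & q'\\ \hline
\text{list} & \{1,2\} & \{2,3\} & \{3,1\} & \{1,2\} & \{2,3\} & \{3,1\}
\end{array}
$$
Finally, join each vertex with list $\{i,j\}$ to $t_i$ and to $t_j$ by edges of weight $L=6m+1$. Let $N=|V(F)|+4m$ be the number of non-terminal vertices.

The two terminal edges of a vertex contribute $L$ to the cut if its color is in its list, and $2L$ otherwise. All hexagons together weigh less than $L$. Hence an optimal coloring respects the lists, and we consider only colorings that do so. Their terminal edges contribute exactly $LN$.

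Now fix the colors on $V(F)$, so that the hexagons can be optimized independently. Three consecutive vertices of a hexagon have no color common to their lists, so its uncut edges form a matching. There are two perfect matchings:
\begin{itemize}
\item $\{up,\ qv,\ p'q'\}$, which can be left uncut exactly when $u$ has color $2$ and $v$ has color $1$;
\item $\{pq,\ vp',\ q'u\}$, which can be left uncut exactly when $u$ has color $1$ and $v$ has color $2$.
\end{itemize}
If $u$ and $v$ have the same color, we can still leave two edges uncut: $qv$ and $q'u$ for color $1$, or $up$ and $vp'$ for color $2$. So the least cost of the hexagon is $3$ if the colors of $u$ and $v$ differ, and $4$ if they agree. Minimizing over the colorings of $V(F)$ with colors $1,2$ gives $\tau(H)=C-\mc(F)$, where $C=LN+4m$. $\blacksquare$

\bigskip
\textbf{III Proof of Theorem 3}:

\textit{Proof}: Given a Max-Cut instance $(F,k)$, construct $H$ by Theorem 2 and then $G$ by Theorem 1. This takes polynomial time, and the weights of $G$ are integers bounded by a polynomial in its number of vertices. We have $P_T^*(G)=3M+C-\mc(F)$. Hence $\mc(F)\geq k$ if and only if $P_T^*(G)\leq 3M+C-k$. From an optimal sequence we can compute $P_T^*(G)$ in polynomial time by (\ref{step}), so finding such a sequence is NP-hard too. $\blacksquare$

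\bigskip
\textbf{IV Proof of Corollary 1}:

\textit{Proof}: Let $G$ be a CMS-0 network with $n$ vertices and integer weights. Form $G'$ by replacing the weight $a$ of every pair of vertices, including $a=0$, with $n^2a+1$. By (\ref{step}), a step of time power $P$ in $G$ has time power between $n^2P$ and $n^2P+\binom{n}{2}$ in $G'$. Thus $P_T^*(G)=\lfloor P_T^*(G')/n^2\rfloor$. The graph $G'$ is complete with positive weights, so any two groups in it share an index. $\blacksquare$

\end{document}
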